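# A Short Proof of Strong Duality for Distributionally-Robust Learning with Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the strong duality theorem of Frogner, Claici, Chien, and Solomon for distributionally robust learning (DRL) over a Wasserstein ball with constrained marginals. The original proof rests on Fenchel duality in spaces of continuous functions and a case analysis of perturbed transport plans. We give a short proof that invokes no duality, minimax, or separation theorem. Running subgradient descent on the dual and averaging the adversary's best responses yields one inequality, and a weak limit in that inequality is a worst-case distribution. A single argument in Euclidean space then gives a dual minimizer. We also show that the original attainment statement fails in one degenerate situation, and we determine exactly when this happens.

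## 1 Introduction

A learner that guards against a whole family of data distributions must be able to evaluate its loss on the worst of them. This is an optimization over measures, and in practice it is solved through a dual problem with finitely many variables. The computed value is the true worst case only when there is no duality gap.

Frogner et al. (2019) proposed a form of DRL in which unlabeled data fix the feature marginal of the adversary's distribution, while intervals restrict its label marginal. Their main theorem says that the gap vanishes whenever the adversary has a feasible choice, and that the dual has a minimizer under strict feasibility. The feature marginal imposes infinitely many constraints, which their proof handles by dualizing in Banach spaces.

In this paper, we prove the theorem without dualizing those constraints. Once a feature vector is drawn, the adversary has finitely many actions: it picks a label and a labeled example to transport to. Its best response to given dual variables is therefore a maximum over a finite list, and averages of best responses already close the gap. The complete proof consists of Section 4 and Appendix A. Beyond basic measure theory, it uses only the fact that a bounded sequence in $L^2$ has a weakly convergent subsequence.

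## 2 Background

### 2.1 Notation

Let $\mathcal X$ be a Polish space, $\mathcal Y=\{y^1,\dots,y^K\}$ a finite set, and $\mathcal Z=\mathcal X\times\mathcal Y$. The data are a probability measure $\mathbb P_{\mathcal X}$ on $\mathcal X$, intervals $[\underline p^k,\overline p^k]\subseteq[0,1]$, and an empirical measure $\hat{\mathbb P}_l=\frac1N\sum_{i=1}^N\delta_{z^i}$ on $\mathcal Z$. The points $z^i$ need not be distinct.

The hypothesis $h_\theta$ is arbitrary and fixed, so we abbreviate the loss $\ell(h_\theta(x),y)$ to $\ell(x,y)$. The symbol $\mathbf E$ without a superscript integrates a function of $x$ against $\mathbb P_{\mathcal X}$. For vectors, $|v|$ is the Euclidean norm, while inequalities and the positive part $v^+$ are taken coordinatewise.

### 2.2 Distributional robustness

**Definition 1 (Wasserstein distance).** For a Borel cost $c:\mathcal Z\times\mathcal Z\to[0,\infty)$, let $\mathcal W_c(\mu,\nu)$ be the infimum of $\int c\,d\pi$ over all couplings $\pi$ of $\mu$ and $\nu$.

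Let $\mathcal U$ be the set of probability measures $\mu$ on $\mathcal Z$ that have $\mathcal X$-marginal $\mathbb P_{\mathcal X}$ and satisfy $\mu(\mathcal X\times\{y^k\})\in[\underline p^k,\overline p^k]$ for every $k$. The adversary's decision set is
$$\mathcal P=\{\mu\in\mathcal U:\ \mathcal W_c(\mu,\hat{\mathbb P}_l)\le\varepsilon\}.$$

### 2.3 Related work

Duality over a Wasserstein ball with no marginal constraints was established by Mohajerin Esfahani and Kuhn (2018), Blanchet and Murthy (2019), and Gao and Kleywegt (2016). Zhang et al. (2022) gave a short proof for positive radii by taking two Legendre transforms in the radius.

Additional constraints are usually handled by convex analysis of a value function. Chen and Roth (2026) treat conditional moment constraints when the transport budget has slack. Moameni and Temgoua (2026) treat transport with a continuous cost and finitely many continuous equality constraints, using Prokhorov's theorem, the Fenchel–Moreau theorem, and Kantorovich duality. For the decision set $\mathcal P$, the only earlier proof we know is that of Frogner et al. (2019).

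The devices used below are not new. Simplex-valued functions and their weak compactness are familiar in semi-discrete transport (Taşkesen et al., 2021). Recovering primal solutions by averaging along a dual subgradient method is studied by Larsson et al. (1999) and Nedić and Ozdaglar (2009), and our telescoping estimate is a version of theirs and of the drift-plus-penalty bound of Neely (2010). Freund and Schapire (1999) prove the minimax theorem by analyzing an algorithm in the same spirit. Obtaining a minimizer by stepping back along an asymptotic direction is a technique from recession analysis (Auslender and Teboulle, 2003). Our contribution is to show that these devices suffice for the whole theorem.

## 3 Strong duality with unlabeled data

### 3.1 Problem formulation and duality

The **worst-case expected loss** is
$$f=\sup_{\mu\in\mathcal P}\mathbf E^\mu\ell. \tag{1}$$
Its **dual** is $g=\inf G(\xi)$, taken over $\xi=(\alpha,\beta,\overline\lambda,\underline\lambda)\in\mathbb R_+\times\mathbb R^N\times\mathbb R_+^K\times\mathbb R_+^K$, where
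$$
\begin{aligned}
G(\xi)={}&\alpha\varepsilon+\frac1N\sum_i\beta^i+\sum_k\bigl(\overline\lambda^k\overline p^k-\underline\lambda^k\underline p^k\bigr)\\
&+\mathbf E\max_{i,k}\Bigl[\ell(x,y^k)-\alpha\,c((x,y^k),z^i)-\beta^i-\overline\lambda^k+\underline\lambda^k\Bigr].
\end{aligned}\tag{2}
$$

**Theorem 2 (Strong duality).** *Let $c$ be Borel and bounded, let $\ell:\mathcal Z\to\mathbb R$ be Borel and bounded above, and assume $\mathcal P\ne\emptyset$.*

1. *We have $f=g$, and the supremum in (1) is attained.*
2. *Suppose that some $\mu^\circ\in\mathcal P$ has $\mathcal W_c(\mu^\circ,\hat{\mathbb P}_l)<\varepsilon$, and let $S$ be the set of labels having positive probability under $\mu^\circ$. Then the dual has a minimizer if $\ell$ is bounded, or if $S=\mathcal Y$, or more generally if there is a constant $D$ with*
$$\max_{y\in\mathcal Y}\ell(x,y)\le\max_{y\in S}\ell(x,y)+D\qquad\text{for }\mathbb P_{\mathcal X}\text{-a.e. }x. \tag{3}$$

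The proof is prepared in Section 4 and completed in Appendix A.

### 3.2 Relation to the original statement

Theorem 2 of Frogner et al. (2019) takes $\mathcal X$ compact and $c$ and $\ell$ upper semicontinuous. Both functions are then Borel and bounded above, so part 1 contains their equality in full, including at the smallest feasible radius.

Their attainment statement assumes $\operatorname{relint}\mathcal P\neq\emptyset$. Their proof spells this out as **strict feasibility**: some feasible plan costs less than $\varepsilon$ and puts each label probability strictly inside its interval, unless that interval is a point. Such a plan supplies a measure $\mu^\circ$ with
$$S=\{y^k:\overline p^k>0\}.$$
Condition (3) is therefore automatic unless some label has $\overline p^k=0$ and the loss is also unbounded below.

The original proof treats the loss as bounded, although upper semicontinuity bounds it only from above, so it does not meet this exception. Section 5 shows that (3) is necessary there. Thus part 2 gives attainment in every strictly feasible instance where it holds, apart from the trivial one $G\equiv-\infty$, in which every point is a minimizer.

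## 4 Algorithm and analysis

### 4.1 The adversary as a randomized rule

Call a pair $j=(i,k)$ an **action**. Its loss and its vector of constraint violations at $x$ are
$$
\ell_j(x)=\ell(x,y^k),\qquad
a_j(x)=\Bigl(c((x,y^k),z^i)-\varepsilon,\ \ e_i-\tfrac1N\mathbf 1,\ \ e_k-\overline p,\ \ \underline p-e_k\Bigr),
$$
where $e_i\in\mathbb R^N$ and $e_k\in\mathbb R^K$ are standard basis vectors. Only the first coordinate of $a_j$ depends on $x$. Fix constants $M$ and $R$ with $\ell_j\le M$ and $|a_j|\le R$. Then (2) reads
$$G(\xi)=\mathbf E\max_j\,(\ell_j-\xi\cdot a_j),$$
and we call $\ell_j-\xi\cdot a_j$ the **score** of $j$ at $\xi$. Adding a constant to every $\beta^i$ changes no score, so from now on we restrict to $\xi\ge0$.

A **rule** is a Borel map $w$ from $\mathcal X$ to the probability vectors on actions. Put
$$L(w)=\mathbf E\sum_jw_j\ell_j\in[-\infty,M],\qquad A(w)=\mathbf E\sum_jw_ja_j .$$
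An average is at most a maximum, so
$$L(w)-\xi\cdot A(w)\le G(\xi). \tag{4}$$
Equality holds for the **best response** to $\xi$, the rule that plays at each $x$ the first action of highest score.

**From rules to distributions.** Suppose $A(w)\le0$. Draw $X\sim\mathbb P_{\mathcal X}$, draw an action $(I,\kappa)$ from $w(X)$, and let $\mu$ be the law of $(X,y^\kappa)$. Each of the $N$ values of $I$ has probability at most $1/N$, so $I$ is uniform. Hence $((X,y^\kappa),z^I)$ couples $\mu$ with $\hat{\mathbb P}_l$. The other coordinates of $A(w)\le 0$ say that this coupling costs at most $\varepsilon$ and that $\mu$ obeys the label bounds. Thus $\mu\in\mathcal P$ and $\mathbf E^\mu\ell=L(w)$.

**From distributions to rules.** Let $\mu\in\mathcal U$, and draw $((X,Y),Z')$ from a coupling $\pi$ of $\mu$ and $\hat{\mathbb P}_l$. Choose $I$ uniformly among the indices with $z^I=Z'$, and set $w_{ik}(x)=\Pr(I=i,\,Y=y^k\mid X=x)$. Then $L(w)=\mathbf E^\mu\ell$. The first coordinate of $A(w)$ is $\int c\,d\pi-\varepsilon$, and the others are nonpositive. Applying (4) and taking the infimum over $\pi$ gives
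$$\mathbf E^\mu\ell\le G(\xi)+\alpha\bigl(\mathcal W_c(\mu,\hat{\mathbb P}_l)-\varepsilon\bigr)\qquad(\mu\in\mathcal U,\ \xi\ge0). \tag{5}$$
In particular, $f\le g$.

### 4.2 A guarantee for averaged best responses

Assume $g>-\infty$. The following is the dual update of Frogner et al. (2019, Algorithm 1), run with exact expectations and with $\beta\ge0$.

> **Algorithm 1: Averaging best responses**
>
> **Given:** an integer $n\ge1$. Set $\xi_0=0$.
>
> **For** $t=0,\dots,n^2-1$: let $w_t$ be the best response to $\xi_t$, and set $\xi_{t+1}=\bigl(\xi_t+\tfrac1nA(w_t)\bigr)^+$.
>
> **Return** the rule $\bar w_n=n^{-2}\sum_tw_t$.

Equality in (4) shows that $L(w_t)$ is finite and that $\xi_t\cdot A(w_t)=L(w_t)-G(\xi_t)\le L(w_t)-g$. Therefore
$$|\xi_{t+1}|^2\le\bigl|\xi_t+\tfrac1nA(w_t)\bigr|^2\le|\xi_t|^2+\frac2n\bigl(L(w_t)-g\bigr)+\frac{R^2}{n^2}.$$
Summing over $t$ gives $|\xi_{n^2}|^2\le2n(L(\bar w_n)-g)+R^2$. Summing $\xi_{t+1}\ge\xi_t+\frac1nA(w_t)$ gives $\xi_{n^2}\ge nA(\bar w_n)$. Since also $\xi_{n^2}\ge0$, we obtain
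$$n^2\,\bigl|A(\bar w_n)^+\bigr|^2\ \le\ 2n\bigl(L(\bar w_n)-g\bigr)+R^2. \tag{6}$$
The left side is nonnegative and $L\le M$. So (6) makes the averages both asymptotically optimal and asymptotically feasible:
$$\liminf_{n\to\infty}L(\bar w_n)\ge g,\qquad A(\bar w_n)^+\to0. \tag{7}$$

## 5 How important are the conditions for attainment?

Nothing in this section is needed for the proof of Theorem 2. It explains the form of part 2.

### 5.1 Slack in the transport budget

The original hypothesis must be read as strict feasibility. With the relative interior taken in the affine hull of $\mathcal P$, attainment can fail, for the familiar reason that a value function may have infinite slope at the edge of its domain.

Take $\mathbb P_{\mathcal X}$ uniform on $[-1,1]$, labels $\pm1$ with intervals $[0,1]$, and labeled points $(-1,-1)$ and $(1,1)$. Let
$$c((x,y),(x',y'))=|x-x'|+\mathbf 1\{y\ne y'\},\qquad\ell(x,y)=\mathbf 1\{xy\le0\},\qquad\varepsilon=\tfrac12 .$$
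Moving $(x,y)$ to either labeled point costs at least $1-|x|$, plus $\min\{1,2|x|\}$ if $xy<0$. Since $\mathbf E(1-|x|)=\frac12$, the set $\mathcal P$ consists only of the law of $(X,\operatorname{sign}X)$. It is therefore its own relative interior, and $g=f=0$.

Now flip the labels on $[-t,t]$ and send each point to the labeled example that shares its label. This costs $\frac12+t^2$ and has expected loss $t$. By (5), a dual minimizer would satisfy $t\le\alpha t^2$ for all $t\in(0,1)$, which is impossible.

### 5.2 Labels of probability zero

**Proposition 3 (Necessity).** *Under the standing assumptions of Theorem 2, suppose that $G\not\equiv-\infty$ and that the dual has a minimizer. Then (3) holds with $S=\{y^k:\overline p^k>0\}$.*

The proof is in Appendix B. For an instance in which (3) fails, take $\mathbb P_{\mathcal X}$ uniform on $[0,1]$ and two labels with intervals $\{1\}$ and $\{0\}$. Use the cost above, any labeled sample, and $\varepsilon=3$. Set $\ell(x,y^1)=\log x$ for $x>0$, and $\ell=0$ elsewhere. The loss is upper semicontinuous, the problem is strictly feasible, and $f=g=-1$. Since $-\log x$ is not essentially bounded, the dual has no minimizer.

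## 6 Conclusion

We have derived strong duality for DRL with unlabeled data from inequality (6) and one weak limit. These replace the Fenchel duality theorem, the Riesz representation theorem, the computation of two conjugates, and the elimination of a function-valued multiplier in the original proof. One could also obtain $f=g$ by applying a minimax theorem (Sion, 1958) to the set of rules. That route needs the same weak compactness, and it imports the exchange of infimum and supremum that Section 4.2 proves by expanding a square.

For attainment, one argument covers proper intervals, point intervals, and any mixture of the two, with no normalization of multipliers or perturbation of plans. Compactness of $\mathcal X$ plays no role in either part. The non-compact extension anticipated by Frogner et al. thus holds when the cost is bounded and the loss is bounded above. We have not treated unbounded costs.

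## Appendix A. Proof of strong duality

We prove the two parts of Theorem 2 in turn.

**Claim 1: $f=g$, and the supremum is attained.**

By (5) we have $f\le g$, which settles the case $g=-\infty$. Otherwise, by Section 4.1, it suffices to find a rule $w$ with $A(w)\le0$ and $L(w)\ge g$.

The rules $\bar w_n$ are bounded in $L^2(\mathbb P_{\mathcal X};\mathbb R^{NK})$, so a subsequence converges weakly to some $w$. Testing against indicator functions shows that $w_j\ge0$ and $\sum_jw_j=1$ almost everywhere. After a change on a null set, $w$ is a rule.

The $a_j$ are bounded, so along the subsequence (7) gives $A(w)=\lim A(\bar w_n)\le0$. For each $T>0$ the functions $\max\{\ell_j,-T\}$ are bounded too, and (7) gives
$$\mathbf E\sum_jw_j\max\{\ell_j,-T\}=\lim_n\mathbf E\sum_j(\bar w_n)_j\max\{\ell_j,-T\}\ \ge\ \liminf_nL(\bar w_n)\ \ge\ g .$$
Letting $T\to\infty$, monotone convergence yields $L(w)\ge g$. ∎

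**Claim 2: under the hypotheses of part 2, $G$ has a minimizer.**

Write $m=\max_j\ell_j$. The highest score is convex and $R$-Lipschitz in $\xi$, and equals $m$ at $\xi=0$. If $\mathbf Em=-\infty$, then $G\equiv-\infty$ and every point is a minimizer. Otherwise $m$ is integrable, and $G$ is finite, convex, and continuous.

Suppose $G$ has no minimizer. Local minima of convex functions are global, so every minimizer of $G$ on the compact set $B_n=\{\xi\ge0:|\xi|\le n\}$ has norm $n$. Choose one, $\zeta_n$, and pass to a subsequence along which $\zeta_n/n$ converges to a unit vector $r\ge0$. For large $n$,
$$\zeta_n-r\ge0\qquad\text{and}\qquad|\zeta_n-r|^2=n^2-2\,\zeta_n\cdot r+1<n^2,$$
because $\zeta_n$ tends to infinity in each coordinate where $r$ is positive. We reach a contradiction by showing that $G(\zeta_n-r)\le G(\zeta_n)$.

Divide $G(\zeta_n)\le G(0)$ by $n$. Dominated convergence, with bound $|m|+R$, gives $\mathbf E\min_jr\cdot a_j\ge0$. By Section 4.1, a coupling of $\mu^\circ$ and $\hat{\mathbb P}_l$ of cost less than $\varepsilon$ gives a rule $w^\circ$ such that $A(w^\circ)\le0$ with strictly negative first coordinate. Hence
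$$0\ \ge\ r\cdot A(w^\circ)\ =\ \mathbf E\sum_jw^\circ_j\,(r\cdot a_j)\ \ge\ \mathbf E\min_jr\cdot a_j\ \ge\ 0,$$
and equality holds throughout. The first coordinate of $r$ must then vanish, so each $\rho_j=r\cdot a_j$ is independent of $x$. The same chain now shows that all $\rho_j\ge0$, and that $\rho_j=0$ whenever $\mathbf Ew_j^\circ>0$. In particular, each label in $S$ belongs to an action with $\rho_j=0$.

At $\zeta_n-r$, the score of $j$ is $\ell_j(x)-n\rho_j+o(n)$, uniformly in $x$. By (3), at almost every $x$ some action with $\rho_j=0$ has $\ell_j(x)\ge m(x)-D$. Once $n$ is large, independently of $x$, this action beats every action with $\rho_j>0$. Actions with $\rho_j=0$ have the same score at $\zeta_n-r$ as at $\zeta_n$, so
$$G(\zeta_n-r)=\mathbf E\max_{j:\,\rho_j=0}(\ell_j-\zeta_n\cdot a_j)\le G(\zeta_n).$$
Thus $\zeta_n-r$ minimizes $G$ on $B_n$ and has norm less than $n$, a contradiction. ∎

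## Appendix B. Proof of necessity

Let $\xi\ge0$ be a minimizer. Since $G\not\equiv-\infty$, the value $g=G(\xi)$ is finite. The rule $w$ from Claim 1 satisfies
$$g\le L(w)\le L(w)-\xi\cdot A(w)\le G(\xi)=g .$$
Equality therefore holds in (4), so at almost every $x$ the rule $w$ plays only actions of highest score. Since $A(w)\le0$, it also plays only labels with $\overline p^k>0$ almost everywhere. Each score differs from the corresponding loss by at most $R|\xi|$, so (3) holds with $D=2R|\xi|$. ∎
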